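# On Making the $N$-Reachability Requirement Local in NMPC Design for a Class of Nonexpansive Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of nonlinear systems with bounded inputs, a prediction horizon that suffices to reach the target from nearby states is shown to suffice for global stabilization by Model Predictive Control. The class consists of cascades whose blocks are nonexpansive in their own state, under regularity and coupling conditions that sampled feedforward systems satisfy. The linearization need not be stabilizable. The formulation adds an explicit nested penalty to the given stage cost. It uses a constant horizon, no terminal constraint and no control Lyapunov function, and no steady state has to be reachable from the initial state. For suitable finite weights, the closed loop is globally practically stable if the local steering cost tends to zero at the target. It is globally asymptotically stable if this cost is bounded by a multiple of the stage cost. An unstable or state-constrained subsystem may head the cascade, in which case reachability and a terminal constraint are required of that subsystem only. As an application, the PVTOL aircraft with input bounds is globally stabilized with any horizon of four steps or more.

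## 1. Introduction

Most stability theorems for Nonlinear Model Predictive Control (NMPC) tie the region of attraction to the prediction horizon $N$. In the classical setting, the target or a terminal set must be reachable in $N$ steps (Mayne et al., 2000). Heavily weighted terminal or tail costs certify regions of the same kind (Perez et al., 2026). Without terminal ingredients, the horizon depends on a cost-controllability bound (Grimm et al., 2005), which deteriorates with the size of the region already for a saturated integrator with quadratic cost.

A weaker requirement is that *some* steady state be reachable. This underlies MPC for tracking (Limon et al., 2018) and generalized terminal constraints (Fagiano and Teel, 2013). Building on Alamir and Pannocchia (2021), Alamir (2025) pursues the same effect by a penalty alone, which ranks the derivative of the terminal state above its distance to the target. That work assumes that a steady state with a contracted stage cost is $N$-reachable from every state of interest. For a vehicle, the horizon must therefore still cover the braking time.

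The present paper asks whether reachability can be dispensed with altogether away from the target. The answer is positive for triangular systems whose blocks do not expand distances, under the regularity and coupling conditions of Section 3. *If the target is $N$-reachable from an arbitrarily small neighbourhood, at a cost that vanishes at the target, then NMPC with the same $N$ and an explicit penalty is globally practically stabilizing.* Stability is asymptotic under a local version of Assumption 4 of Alamir (2025). The two ranked terms of that work are replaced by one term per block, and a small additional term prevents the optimizer from postponing its action forever.

Global results with a fixed horizon are known when a global control Lyapunov function is available as terminal cost (Jadbabaie et al., 2001). For linear plants, they have been obtained by gain scheduling (Casavola et al., 1999) and, in the neutrally stable case, by a cubic Lyapunov function (Kim et al., 2006). These schemes start from a stabilizing design, whereas none is needed here. Moreover, the optimal cost may increase along the closed loop, so the result is not covered by the exact conditions for cost descent of Bahari Kordabad et al. (2026).

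Several ideas are borrowed. Settling a cascade block by block is the principle of nested saturations (Teel, 1996), and the nested shape of the penalty resembles the forwarding Lyapunov functions of Mazenc and Praly (1996). Those methods produce continuous feedbacks, so they cannot handle systems that violate the condition of Brockett (1983), which are allowed here. Local-to-global principles are known for linear controllability with bounded inputs (Sontag, 1984). The closest nonlinear result is that of Andrieu et al. (2020): a locally stabilizable system that is nonexpansive *as a whole* is globally stabilizable by dynamic feedback. A cascade of nonexpansive blocks, such as the double integrator, need not be nonexpansive. Finally, weights that increase along the horizon appear in Alamir (2018), and a terminal constraint on the unstable part only goes back to Rawlings and Muske (1993).

Section 2 defines the system and the controller. Section 3 lists and comments on the assumptions. Section 4 proves the stability theorem and shows that two of its conditions cannot be dropped. Section 5 applies it to the aircraft studied by Alamir (2025), and Section 6 concludes.

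## 2. Definitions and Notation

Consider a system $x_+=f(x,u)$ whose input lies in a compact set $\mathbb U\subset\mathbb R^{n_u}$ containing $0$. The state is split into blocks $x=(x^0,x^1,\dots,x^r)$, with $r\ge1$, and the dynamics is triangular:

$$x^k_+=f_k(x^{<k},x^k,u),\qquad x^{<k}:=(x^0,\dots,x^{k-1}).\tag{1}$$

Block $k$ lives in a space $M_k$ with distance $d$, which is either a finite-dimensional normed space or a complete connected Riemannian manifold. In both cases closed balls are compact and minimizing geodesics exist. The target is denoted by $0$ in every block, and $f(0,0)=0$. We write

$$|x^k|:=d(x^k,0),\qquad |x|_k:=\sum_{j=0}^k|x^j|,\qquad |x|:=|x|_r .$$

The block $x^0$ is called the *core*. It may be unstable, and it is constrained to a closed set $\mathbb X^0$ containing $0$. **The core may be absent**, in which case $|x^0|:=0$.

A *plan* is a sequence $\mathbf u=(u_0,\dots,u_{N-1})\in\mathbb U^N$, of size $\|\mathbf u\|:=\max_i\|u_i\|$. Applied at $x$, it produces the predicted states, the terminal state and the running cost

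$$\xi_0=x,\quad \xi_{i+1}=f(\xi_i,u_i),\qquad y:=\xi_N,\qquad S:=\sum_{i=0}^{N-1}\ell(\xi_i,u_i).$$

The plan is *admissible* at $x$ if $\xi_i^0\in\mathbb X^0$ for all $i$ and $y^0=0$. This depends on $x$ only through $x^0$. Let $\mathbb X_N$ be the set of states having an admissible plan. Without a core, all plans are admissible and $\mathbb X_N$ is the whole state space.

The controller is specified by two weights $\varepsilon>0$ and $\gamma\ge1$, and by nondecreasing functions $\lambda_1,\dots,\lambda_r:[0,\infty)\to[1,\infty)$ called *slopes*. The *lateness* of a plan is

$$m:=\varepsilon\sum_{i=0}^{N-1}(i+1)\|u_i\|^2 .\tag{2}$$

Starting from $G_0=P_0=0$, define for $k=1,\dots,r$

$$\phi_k:=|y^k|+m\min\{1,|y^k|\},\qquad G_k:=\phi_k+P_{k-1},\qquad P_k:=\gamma\int_0^{G_k}\lambda_k(s)\,ds .\tag{3}$$

The cost function is

$$J(\mathbf u\,|\,x):=S+P_r .\tag{4}$$

With unit slopes, for instance, $P_r=\gamma^r\phi_1+\dots+\gamma\phi_r$. For every admissible plan, (3) gives

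$$|y|_k\le G_k\le P_k/\gamma,\qquad G_{k-1}\le P_{k-1}\le G_k .\tag{5}$$

At each instant $t$, the controller selects any admissible plan $\mathbf u(t)$ minimizing $J(\cdot\,|\,x(t))$ and applies its first input $u(t)$. For continuous $f$ and $\ell$, a minimizer exists by compactness. The optimal value is denoted by $J^\star(x)$.

If $\mathbf u$ is admissible at $x$, the *shifted plan* $\mathbf u^+:=(u_1,\dots,u_{N-1},0)$ is admissible at $f(x,u_0)$. Hence a closed loop that starts in $\mathbb X_N$ stays there and satisfies the constraints.

**Further notation.** Quantities attached to the plans $\tilde{\mathbf u}$, $\mathbf u^+$ and $\mathbf u(t)$ carry the same mark, as in $\tilde G_k$, $G_k^+$ and $G_k(t)$. We set $s_+:=\max\{s,0\}$ for real $s$, and $F_k:=f_k(0,\cdot,0)$. Finally, $J^=(x)$ is the least running cost of an admissible plan with $y=0$, or $+\infty$ if there is none. This is the optimal cost of classical NMPC with a terminal equality constraint, and $J^\star\le J^=$.

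## 3. Working assumptions

We begin with regularity conditions.

**Assumption 1.** The maps $f$ and $\ell$ are Lipschitz on compact sets. There is $\beta\in\mathcal K_\infty$ such that, for all $x$ and $u$,

$$|x|_k\le\beta\big(|f(x,u)|_k+\|u\|\big),\qquad k=0,\dots,r.\tag{6}$$

**Assumption 2.** One has $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha(|x|)$ for some $\alpha\in\mathcal K_\infty$.

The structural assumption concerns all blocks except the core.

**Assumption 3.** For $k=1,\dots,r$ and all arguments,

$$d\big(f_k(x^{<k},a,u),f_k(x^{<k},b,u)\big)\le d(a,b).\tag{7}$$

In addition, each of these blocks satisfies one of the following conditions:

- (a) equality always holds in (7);
- (b) $d\big(f_k(x^{<k},a,u),F_k(a)\big)\le\beta(|x|_{k-1}+\|u\|)$ for all arguments.

Reachability is required only near the target.

**Assumption 4.** There are $\rho\in(0,1]$ and $\omega\in\mathcal K_\infty$ such that $J^=(x)\le\omega(|x|)$ whenever $|x|\le\rho$.

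The last assumption serves only to pass from practical to asymptotic stability and to bound the closed-loop cost.

**Assumption 5.** There is $\kappa>0$ such that $J^=(x)\le\kappa\,\ell(x,u)$ whenever $|x|\le\rho$ and $u\in\mathbb U$.

These conditions can be checked as follows.

- Inequality (6) holds when (1) is obtained by sampling a locally Lipschitz triangular differential equation with equilibrium $(0,0)$ whose solutions exist for all positive and negative times. Each subsystem $(x^0,\dots,x^k)$ then has a continuous inverse flow.
- Assumption 3 holds for the *feedforward form*
$$x^k_+=A_kx^k+g_k(x^{<k},u),\qquad k=1,\dots,r,\tag{8}$$
where all blocks are vectors, $A_k$ is invertible with induced norm at most one, and $g_k$ is locally Lipschitz with $g_k(0,0)=0$. Every Lyapunov stable matrix has norm at most one in a suitable norm. Nonlinear diagonal terms are also allowed, and (b) is automatic when $M_k$ is compact.
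- Assumptions 4 and 5 follow from the implicit function theorem if $f$ is $C^1$, its linearization at the target is controllable in $N$ steps, the constraints are inactive there, and $\ell$ is a positive definite quadratic form. Section 5 gives a case with an uncontrollable linearization.

The slopes must match the growth of the system. They are called *dominating* if there is $L>0$ such that any two plans $\mathbf u,\tilde{\mathbf u}$ admissible at the same state satisfy

$$|\tilde y^{k+1}|-|y^{k+1}|\le L\lambda_k(|\tilde y|_k)\quad(1\le k<r),\qquad \tilde S-S\le L\lambda_r(|\tilde y|).\tag{9}$$

Lemma 2 shows that this is a design rule and not a further restriction on the system.

## 4. Main results

Assumptions 1–4 are in force throughout. The proof follows the partial penalties $G_1,\dots,G_r$ one after the other. An optimal plan nearly minimizes all of them at once. If it uses appreciable inputs, shifting it reduces its lateness, and hence $G_k$. If $N$ successive plans are almost idle, local reachability supplies a better one. The optimal cost is used as a Lyapunov function only when all blocks have been treated.

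> **Lemma 1.** There is $\chi\in\mathcal K_\infty$ such that the following holds for $k=1,\dots,r$.
>
> (a) For every state and every plan, with $s:=|y|_{k-1}+\|\mathbf u\|$,
> $$\max_{0\le i\le N}|\xi_i|_{k-1}\le\chi(s),\qquad \Big|\,|y^k|-|F_k^N(x^k)|\,\Big|\le\chi(s).\tag{10}$$
>
> (b) If $|x|_{k-1}\le\rho/2$, some admissible plan $\tilde{\mathbf u}$ at $x$ satisfies
> $$|\tilde y|_{k-1}=0,\qquad |\tilde y^k|\le(|x^k|-\rho/2)_+ .\tag{11}$$

*Proof.* For fixed $x^{<k}$ and a fixed plan, let $T:M_k\to M_k$ send the initial value of block $k$ to its terminal value. By (7), $T$ is nonexpansive.

(a) Iterating (6) backwards from $y$ gives the first bound. For the second, suppose first that Assumption 3(a) holds. Then $T$ and $F_k$ preserve distances, so

$$|F_k^N(x^k)|=|x^k|=d(y^k,T(0)).$$

The quantity to be bounded is thus at most $|T(0)|$, a continuous function of $(x^{<k},\mathbf u)$ that vanishes at zero. Under Assumption 3(b), we have instead

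$$d\big(\xi^k_{i+1},F_k^{i+1}(x^k)\big)\le\beta(|\xi_i|_{k-1}+\|u_i\|)+d\big(\xi^k_i,F_k^i(x^k)\big),$$

which we sum over $i$. In both cases the first bound yields the second after enlarging $\chi$.

(b) Choose $b$ on a minimizing geodesic from $0$ to $x^k$ with $|b|=\min\{|x^k|,\rho/2\}$. The state $(x^{<k},b,0,\dots,0)$ lies in the ball of radius $\rho$, so an admissible plan $\tilde{\mathbf u}$ steers it to $0$. This plan is also admissible at $x$, where it gives $|\tilde y|_{k-1}=0$ by (1). For this plan $T(b)=0$, whence $|\tilde y^k|=d(T(x^k),T(b))\le d(x^k,b)$. $\square$

> **Lemma 2.** Dominating slopes exist. For the feedforward form (8), the following choices are dominating:
>
> (a) $\lambda_k(s)=(1+s)^q$ with $q$ large enough, if $\ell$ and the $g_k$ have polynomial growth;
>
> (b) $\lambda_1=\dots=\lambda_{r-1}=1$ and $\lambda_r(s)=(1+s)^{q-1}$, if the $g_k$ are globally Lipschitz and $\ell$ is a polynomial of degree $q$.

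*Proof.* Suppose $|\tilde y|_k\le s$. By (6) and the compactness of $\mathbb U$, $|x|_k$ is bounded in terms of $s$. By continuity, so is $|y|_k$ for every plan. For $k<r$, applying (10) with index $k+1$ to both plans bounds $|\tilde y^{k+1}|-|y^{k+1}|$. For $k=r$, the whole state is bounded, and hence so is $\tilde S-S$. Taking for $\lambda_k(s)$ the larger of $1$ and the corresponding supremum proves existence.

Now consider (8). The core trajectories of admissible plans lie in a fixed compact set by (6). Solving (8) backwards from $\tilde y$, block by block, and then forwards from $x$, bounds all $|\tilde\xi_i|_k$ and $|\xi_i|_k$ by a polynomial in $|\tilde y|_k$. The free response $A_{k+1}^Nx^{k+1}$ cancels in $\tilde y^{k+1}-y^{k+1}$, and (a) follows.

In case (b), the same recursions give $|\tilde\xi_i|\le L'(1+|\tilde y|)$ and $|\tilde\xi_i-\xi_i|\le L'$ for a constant $L'$. Since the gradient of $\ell$ has degree $q-1$, (9) follows. $\square$

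We now fix dominating slopes and set $c:=\rho/6$. We also fix $\varepsilon>0$ such that

$$m\le c\quad\text{for every plan in }\mathbb U^N.\tag{12}$$

Choose $\eta\in(0,c]$ so small that $\delta:=\eta+\sqrt{\eta/\varepsilon}$ satisfies

$$\chi(\delta)+\chi\big(\chi(\delta)+\delta\big)\le c ,\tag{13}$$

and put

$$\nu:=\frac{\eta}{2^rN},\qquad \psi(s):=s-\nu\min\{1,s\}.$$

The function $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi(s)\ge(s-c)_+$. These choices, and the constants $K$, $C$ and $B$ below, do not depend on $\gamma$ or on the state.

The next lemma shows that neither the later blocks nor the stage cost can override an earlier block, however large they are.

> **Lemma 3.** Let $\gamma\ge K:=L+2$. If $\mathbf u$ and $\tilde{\mathbf u}$ are admissible at $x$ and $J\le\tilde J$, then
> $$G_k\le\tilde G_k+K/\gamma,\qquad k=1,\dots,r.\tag{14}$$

*Proof.* Since $\lambda_k$ is nondecreasing, $P_k-\tilde P_k\ge\gamma\lambda_k(\tilde G_k)(G_k-\tilde G_k)$. Therefore (14) at index $k$ follows from

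$$P_k-\tilde P_k\le K\lambda_k(\tilde G_k).\tag{15}$$

For $k=r$, (15) holds by (9) and (5), because $P_r-\tilde P_r\le\tilde S-S$.

Suppose (15) holds at some $k\ge2$. Then $G_k-\tilde G_k\le1$. Using $\tilde\phi_k\le|\tilde y^k|+1$ and $\phi_k\ge|y^k|$, we get

$$P_{k-1}-\tilde P_{k-1}=(G_k-\tilde G_k)+(\tilde\phi_k-\phi_k)\le2+L\lambda_{k-1}(|\tilde y|_{k-1})\le K\lambda_{k-1}(\tilde G_{k-1}).$$

Downward induction concludes the proof. $\square$

> **Lemma 4.** There is $C>0$ such that, for all sufficiently large $\gamma$, every admissible plan and its shift satisfy:
>
> (a) if $G_{k-1}\le1$, then $G_k^+\le G_k+CP_{k-1}/\gamma$;
>
> (b) if $G_{k-1}\le1$ and $m\ge\eta$, then $G_k^+\le\psi(G_k)$;
>
> (c) if $G_r\le1$, then $J^+\le J-\ell(x,u_0)+CP_r/\gamma$.

*Proof.* By Assumption 1 there is $H>0$ such that $|f_j(x^{<j},0,0)|\le H|x|_{j-1}$ when $|x|_{j-1}\le1$, and $\ell(x,0)\le H|x|$ when $|x|\le1$.

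The shifted plan has terminal state $y^+=f(y,0)$ and lateness

$$m^+=m-\varepsilon\sum_{i=0}^{N-1}\|u_i\|^2\le m-m/N .$$

Let $G_{k-1}\le1$ and $1\le j\le k$. By (7) and (5),

$$|(y^+)^j|\le|y^j|+|f_j(y^{<j},0,0)|\le|y^j|+HP_{j-1}/\gamma .$$

The map $s\mapsto s+m^+\min\{1,s\}$ is increasing and $2$-Lipschitz. Also $\min\{1,\phi_j\}\le2\min\{1,|y^j|\}$. Hence

$$\phi_j^+\le\phi_j-\frac{m}{2N}\min\{1,\phi_j\}+\frac{2H}{\gamma}P_{j-1}.\tag{16}$$

*Parts (a) and (c).* Set $C_0:=0$, $C_j:=\lambda_j(2)(C_{j-1}+2H)$ and $C:=C_r+H$. Let $\gamma\ge C$. Suppose that

$$P_{j-1}^+\le(1+C_{j-1}/\gamma)P_{j-1},\tag{17}$$

which is trivial for $j=1$. Then (16) gives

$$G_j^+\le G_j+(C_{j-1}+2H)P_{j-1}/\gamma .$$

If moreover $G_j\le1$, this implies $G_j^+\le2$, and so

$$P_j^+-P_j\le\gamma\lambda_j(2)(G_j^+-G_j)_+\le C_jP_{j-1}\le C_jP_j/\gamma .$$

This is (17) at the next index, and induction proves (a). When $G_r\le1$, it also gives $P_r^+-P_r\le C_rP_r/\gamma$. Since $S^+=S-\ell(x,u_0)+\ell(y,0)$ and $\ell(y,0)\le HP_r/\gamma$, part (c) follows.

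*Part (b).* Put $\nu_j:=\eta/(2^jN)$ and let $\gamma\ge2H/\nu$. We claim that

$$G_j^+\le G_j-\nu_j\min\{1,G_j\},\qquad j=1,\dots,k .$$

For $j=1$ this follows from (16). Let $j\ge2$. As $G_{j-1}\le1$, the induction hypothesis reads $G_{j-1}^+\le(1-\nu_{j-1})G_{j-1}$. The map $G_{j-1}\mapsto P_{j-1}$ is increasing, convex and zero at zero, so $P_{j-1}^+\le(1-\nu_{j-1})P_{j-1}$. Adding (16) and using $\nu_{j-1}-2H/\gamma\ge\nu_j$ yields

$$G_j^+\le G_j-\nu_j\big(\min\{1,\phi_j\}+P_{j-1}\big)\le G_j-\nu_j\min\{1,G_j\}.$$

Since $\nu_k\ge\nu$, part (b) is proved. $\square$

Together, these lemmas control the penalty along the closed loop.

> **Corollary 1.** There is $B>0$ such that, for all sufficiently large $\gamma$, every closed-loop trajectory starting in $\mathbb X_N$ satisfies $P_r(t)\le B$ from some time on. For fixed $\gamma$, this time is uniform over bounded sets of initial states.

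*Proof.* We show by induction on $k$ that $P_k(t)\le B_k$ for $t\ge T_k$, where $B_k$ is independent of $\gamma$ and of the trajectory. This holds with $B_0=T_0=0$.

Assume it for $k-1$. Put $D:=K+CB_{k-1}$ and take $\gamma\ge B_{k-1}/\eta$. For $t\ge T_{k-1}$, (5) gives

$$|y(t)|_{k-1}\le G_{k-1}(t)\le\eta\le 1 .$$

Compare $\mathbf u(t+1)$ with the shift of $\mathbf u(t)$. Lemmas 3 and 4 give

$$G_k(t+1)\le\begin{cases}G_k(t)+D/\gamma&\text{in all cases},\\ \psi(G_k(t))+D/\gamma&\text{if }m(t)\ge\eta.\end{cases}\tag{18}$$

We claim that

$$G_k(t+N)\le\psi(G_k(t))+ND/\gamma,\qquad t\ge T_{k-1}.\tag{19}$$

*First case: $m(t')\ge\eta$ for some $t'\in\{t,\dots,t+N-1\}$.* Use the second line of (18) at $t'$ and the first line at the other instants. Since $\psi$ is nondecreasing and $1$-Lipschitz, (19) follows.

*Second case: $m(t')<\eta$ for all these $t'$.* By (2), $|y(t')|_{k-1}+\|\mathbf u(t')\|\le\delta$. The first bound in (10), applied to $\mathbf u(t+N-1)$, gives

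$$|x(t+N)|_{k-1}\le\chi(\delta)\le\rho/2 .$$

The inputs actually applied, $(u(t),\dots,u(t+N-1))$, form a plan at $x(t)$ of size at most $\delta$, with terminal state $x(t+N)$. Apply the second bound in (10) to this plan and to $\mathbf u(t)$. By (13),

$$|x^k(t+N)|\le|y^k(t)|+c .$$

Since $\rho/2=3c$, Lemma 1(b) provides an admissible plan at $x(t+N)$ with $\tilde P_{k-1}=0$ and $|\tilde y^k|\le(|y^k(t)|-2c)_+$. If $\tilde y^k=0$, then $\tilde G_k=0$. Otherwise $\tilde G_k\le|\tilde y^k|+c$ by (12). Either way,

$$\tilde G_k\le(|y^k(t)|-c)_+\le\psi(G_k(t)).$$

Lemma 3, applied at time $t+N$, now gives (19).

Let $e:=2ND/(\nu\gamma)$ and take $\gamma$ large enough that $e\le1$. By (19):

- if $G_k(t)\ge e$, then $G_k(t+N)\le G_k(t)-ND/\gamma$;
- if $G_k(t)\le e$, then $G_k(t+N)\le e$.

Treating each residue of $t$ modulo $N$, we find $T_k\ge T_{k-1}$ such that $G_k(t)\le e$ for $t\ge T_k$. For these times,

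$$P_k(t)\le\gamma\lambda_k(1)e=2ND\lambda_k(1)/\nu=:B_k .$$

The states reached within $T_{k-1}+N$ steps from a bounded set form a bounded set, on which $G_k$ is bounded for all plans. Hence $T_k$ is uniform over bounded sets. Only finitely many lower bounds have been imposed on $\gamma$, and none depends on the trajectory. $\square$

We can now state the main result.

> **Theorem 1.** Let Assumptions 1–4 hold, let the slopes be dominating, and let $\varepsilon>0$ satisfy (12). There is $\bar\gamma$ such that, for every $\gamma\ge\bar\gamma$, the NMPC law defined by (2)–(4) has the following properties.
>
> (i) Every closed-loop trajectory starting in $\mathbb X_N$ enters an invariant neighbourhood $\Omega_\gamma$ of the target in finite time, uniformly over bounded sets of initial states. The radius of $\Omega_\gamma$ tends to zero as $\gamma\to\infty$.
>
> (ii) If Assumption 5 also holds, the target is asymptotically stable and attracts all of $\mathbb X_N$.
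>
> (iii) If Assumption 5 also holds, there is $C'$, independent of $\gamma$ and $x(0)$, such that whenever $J^=(x(0))<\infty$,
> $$\sum_{t=0}^\infty\ell(x(t),u(t))\le(1+C'/\gamma)\,J^=(x(0)).$$
>
> Without a core, the only constraint is $\mathbf u\in\mathbb U^N$, and (i) and (ii) are global.

*Proof.* We first derive practical stability from Corollary 1, and then obtain strict descent on a sublevel set of $J^\star$.

*Step 1.* Define

$$\sigma:=\alpha^{-1}(2CB/\gamma),\qquad b:=\omega(\sigma)+CB/\gamma .$$

Both tend to zero as $\gamma\to\infty$. Take $\gamma\ge B$ large enough that $\sigma\le\rho$ and $b\le\min\{1,B\}$.

If $P_r(t)\le B$, then $G_r(t)\le1$, and Lemma 4(c) gives

$$J(t+1)\le J(t)-\alpha(|x(t)|)+CB/\gamma .$$

When $|x(t)|>\sigma$, the cost thus decreases by at least $CB/\gamma$. When $|x(t)|\le\sigma$, we have $J(t)\le\omega(\sigma)$, so $J(t+1)\le b$.

Let $\Omega_\gamma:=\{x\in\mathbb X_N:J^\star(x)\le b\}$. On this set the optimal plans satisfy $P_r\le b\le B$, so the two cases show that it is invariant. By Corollary 1 they also show that it is reached in finite time, uniformly over bounded sets. It contains the ball of radius $\sigma$ and lies in the ball of radius $\alpha^{-1}(b)$. This proves (i).

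*Step 2.* This is a relaxed dynamic programming argument (Grüne and Rantzer, 2008). By (6), the set where $J^=$ is finite is bounded, so $J^=$ is bounded on it by some $\bar J\ge1$. Put $\bar\kappa:=\max\{\kappa,\bar J/\alpha(\rho)\}$.

Suppose $J(t)\le\bar J$. Then

$$P_r(t)\le J(t)\le\bar\kappa\,\ell(x(t),u(t)),$$

by Assumption 5 if $|x(t)|\le\rho$ and by Assumption 2 otherwise. For $\gamma\ge\max\{\bar J,2C\bar\kappa\}$ we have $G_r(t)\le1$, and Lemma 4(c) yields

$$J(t+1)\le J(t)-\Big(1-\frac{C\bar\kappa}{\gamma}\Big)\ell(x(t),u(t))\le\Big(1-\frac1{2\bar\kappa}\Big)J(t).\tag{20}$$

By Step 1, every trajectory eventually satisfies $J(t)\le\bar J$. From then on $J(t)$ tends to zero geometrically. Together with $\alpha(|x|)\le J^\star(x)$ and the local bound $J^\star(x)\le\omega(|x|)$, this proves (ii).

If $J^=(x(0))<\infty$, then $J(0)\le J^=(x(0))\le\bar J$, so (20) holds from $t=0$. Summing its first inequality proves (iii) with $C'=2C\bar\kappa$. $\square$

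Part (iii) says that wherever the classical scheme is feasible, its cost guarantee is retained up to a factor close to one. The next result shows that neither the horizon condition nor the lateness term can be omitted from the theorem.

> **Proposition 1.**
>
> (a) Consider the chain $x^1_+=x^1+u$, $x^k_+=x^k+x^{k-1}$ for $2\le k\le n$, with scalar blocks, $\mathbb U=[-1,1]$ and $\ell=\|x\|_2^2+u^2$. Theorem 1 applies for $N\ge n$. For $N<n$, any slopes, any $\varepsilon$ and all large $\gamma$, every state $(0,\dots,0,p)$ with $|p|\le1$ is a closed-loop equilibrium.
>
> (b) There is a system satisfying Assumptions 1–5 whose closed loop with $\varepsilon=0$ has a nonzero equilibrium for every $\gamma$ and every slope.

*Proof.* (a) The chain is of the form (8) and is controllable in $n$ steps, which gives the first claim. Let $N<n$ and $x=(0,\dots,0,p)$. The first $n-1$ blocks form a controllable single-input system, so the linear map $\mathbf u\mapsto y^{<n}$ is injective. Hence there are $c_1,c_2>0$, independent of $p\in[-1,1]$, such that

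$$|y|_{n-1}\ge c_1\|\mathbf u\|,\qquad |y^n|\ge|p|-c_2\|\mathbf u\|,\qquad S\ge Np^2-c_2\|\mathbf u\|.$$

Thus $G_n\ge|p|+(\gamma c_1-c_2)\|\mathbf u\|$. The zero plan has $G_n=|p|$ and $S=Np^2$. It is therefore the only minimizer once $\gamma(\gamma c_1-c_2)>c_2$.

(b) Take one block $\mathbb R^2$ with the maximum norm, no core, $\mathbb U=[-1,1]$, $N=3$ and

$$f((a,b),u)=(b,a+u),\qquad \ell(x,u)=h(|x|),\qquad h(s)=\min\{s,\,1+|s-3|\}.$$

Assumptions 1–3 hold, with $\alpha(s)=s/3$. For $|x|\le1$, the plan $(-a,-b,0)$ gives $J^=(x)\le2|x|=2\ell(x,u)$, so Assumptions 4 and 5 hold too.

From $x=(3,3)$ one has

$$\xi_1=(3,3+u_0),\qquad \xi_2=(3+u_0,3+u_1),\qquad y=(3+u_1,3+u_0+u_2).$$

Hence $|\xi_1|,|\xi_2|\in[2,4]$ and $|y|\ge2$. On $[2,4]$, the function $h$ is minimal only at $3$. When $\varepsilon=0$, the plan $(0,-1,-1)$ minimizes every term of $J$ at once, so every optimal plan must do the same. Now $|y|=2$ forces $u_1=-1$, and then $|\xi_2|=3$ forces $u_0=0$. The state remains at $(3,3)$. $\square$

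## 5. Illustrative example

The example of Alamir (2025) is the Planar Vertical Take-Off and Landing (PVTOL) aircraft

$$\ddot p_1=-u_1\sin\theta+\mu u_2\cos\theta,\qquad \ddot p_2=u_1\cos\theta+\mu u_2\sin\theta-g,\qquad \ddot\theta=u_2,$$

with $g=1$, $|u_1|\le1.5$ and $|u_2|\le0.5$. We measure $p$ from the set-point and the input from its hover value $(g,0)$. The model is sampled exactly, with a zero-order hold and any period $\tau>0$.

**Global stabilization.** Take no core and

$$x^1=\dot\theta,\qquad x^2=\theta,\qquad x^3=\dot p,\qquad x^4=p .$$

The sampled system has the form (8) with $A_k=I$. The $g_k$ are globally Lipschitz, because the vector field is globally Lipschitz on $\mathbb R^6\times\mathbb U$. For a positive definite quadratic stage cost, Lemma 2(b) gives the penalty

$$P_4=\gamma\big(G_4+\tfrac12G_4^2\big),\qquad G_4=\gamma^3\phi_1+\gamma^2\phi_2+\gamma\phi_3+\phi_4 .\tag{21}$$

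At hover, the linearization consists of four integrators with output $p_1-\mu\theta$ and two with output $p_2$. Its sampled version is controllable in four steps, so Assumptions 4 and 5 hold for $N\ge4$.

By Theorem 1, **for every $N\ge4$, every small $\varepsilon>0$ and then every large $\gamma$, the penalty (21) makes the set-point globally asymptotically stable on $\mathbb R^6$.** The weights do not depend on the set-point. By comparison, reaching a steady state within the horizon is possible only for bounded initial velocities.

The optimal cost is not a global Lyapunov function here. Take a diagonal stage cost and start from $\theta=\dot\theta=0$, $p=0$, $\dot p=v$. For fixed $\gamma$, the first step increases $G_4$ by $\tau\|v\|+O(1)$. The penalty then grows by an amount of order $\|v\|^2$, while $S$ decreases by at most $O(\|v\|)$. So $J^\star$ increases when $\|v\|$ is large.

**Hard velocity bounds.** To impose bounds on $\dot p$ and $\dot\theta$, take $(\dot\theta,\theta,\dot p)$ as the core and $p$ as the only other block. Theorem 1 then gives constraint satisfaction and convergence from every state at which the aircraft can be brought to hover in $N\ge4$ admissible steps. The distance to the set-point is arbitrary.

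**The aircraft without gravity.** Let $g=\mu=0$, again without a core. The linearization contains $\ddot p_1=0$ and is not stabilizable. Brockett's condition fails as well, since a nonzero purely horizontal acceleration is impossible for small $\theta$.

Following the use of mixed exponents by Coron et al. (2020) and Krendelsberger et al. (2026), whose guarantees require a sufficiently long horizon, take

$$\ell=p_1^2+\dot p_1^2+p_2^4+\dot p_2^4+\theta^4+\dot\theta^4+\|u\|^4 .$$

For small $x\neq0$, put $s:=\ell(x,0)^{1/4}$ and perform four manoeuvres of two steps each. Each one steers a sampled double integrator.

1. With $u_1=0$, bring $(\theta,\dot\theta)$ to $(s,0)$.
2. With $u_2=0$, bring $(p_1,\dot p_1)$ to zero. This pair is $O(s^2)$ and $\ddot p_1=-u_1\sin s$, so $u_1=O(s)$ suffices.
3. With $u_1=0$, bring $(\theta,\dot\theta)$ to zero.
4. With $u_2=0$, bring $(p_2,\dot p_2)$ to zero.

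Throughout, $(p_1,\dot p_1)=O(s^2)$, and all other states and the inputs are $O(s)$. Hence $J^=(x)=O(s^4)$, and Assumptions 4 and 5 hold for $N\ge8$. With the slopes of Lemma 2(b) for $q=4$, Theorem 1 gives global asymptotic stability for every such horizon.

## 6. Conclusion

For the nonexpansive cascades of Section 3, $N$-reachability is needed only near the target, and for the core when there is one. One penalty term per block and a small charge on late action give global practical stability at finite weights when there is no core. Stability is asymptotic under a local cost bound. For chains of integrators, the required horizon is the shortest possible for this scheme with large $\gamma$.

The guarantees concern the nominal model and assume that a nonsmooth, generally nonconvex problem is solved. Hard state constraints are covered on the core only. The threshold $\bar\gamma$ given by the proof may be large, and the numerical conditioning of the scheme has not been studied.

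## References

- Alamir, M., 2018. Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints. *Automatica* 87.
- Alamir, M., 2025. On relaxing the $N$-reachability implicit requirement in NMPC design. arXiv:2504.15704.
- Alamir, M., Pannocchia, G., 2021. A new formulation of economic model predictive control without terminal constraint. *Automatica* 125.
- Andrieu, V., Brivadis, L., Gauthier, J.-P., Sacchelli, L., Serres, U., 2020. From local to global asymptotic stabilizability for weakly contractive control systems. arXiv:2005.09872.
- Bahari Kordabad, A., Majumdar, R., Soudjani, S., Taheri, A., 2026. Rethinking terminal conditions in model predictive control with Lean verification. arXiv:2612.39465.
- Brockett, R.W., 1983. Asymptotic stability and feedback stabilization. In: *Differential Geometric Control Theory*. Birkhäuser.
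- Casavola, A., Giannelli, M., Mosca, E., 1999. Global predictive regulation of null-controllable input-saturated linear systems. *IEEE Trans. Automat. Control* 44.
- Coron, J.-M., Grüne, L., Worthmann, K., 2020. Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.* 58.
- Fagiano, L., Teel, A.R., 2013. Generalized terminal state constraint for model predictive control. *Automatica* 49.
- Grimm, G., Messina, M.J., Tuna, S.E., Teel, A.R., 2005. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control* 50.
- Grüne, L., Rantzer, A., 2008. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control* 53.
- Jadbabaie, A., Yu, J., Hauser, J., 2001. Unconstrained receding-horizon control of nonlinear systems. *IEEE Trans. Automat. Control* 46.
- Kim, J.-S., Yoon, T.-W., Jadbabaie, A., De Persis, C., 2006. Input-to-state stable finite horizon MPC for neutrally stable linear discrete-time systems with input constraints. *Systems Control Lett.* 55.
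- Krendelsberger, E.F.P., Krauspenhaar, J., Bold, L., Rosenfelder, M., Eberhard, P., Ebel, H., Worthmann, K., 2026. Model predictive control: systematic design tailored to nonholonomic systems. arXiv:2610.29728.
- Limon, D., Ferramosca, A., Alvarado, I., Alamo, T., 2018. Nonlinear MPC for tracking piece-wise constant reference signals. *IEEE Trans. Automat. Control* 63.
- Mayne, D.Q., Rawlings, J.B., Rao, C.V., Scokaert, P.O.M., 2000. Constrained model predictive control: stability and optimality. *Automatica* 36.
- Mazenc, F., Praly, L., 1996. Adding integrations, saturated controls, and stabilization for feedforward systems. *IEEE Trans. Automat. Control* 41.
- Perez, M., Sanchez, I., Fele, F., Limon, D., 2026. On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017.
- Rawlings, J.B., Muske, K.R., 1993. The stability of constrained receding horizon control. *IEEE Trans. Automat. Control* 38.
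- Sontag, E.D., 1984. An algebraic approach to bounded controllability of linear systems. *Int. J. Control* 39.
- Teel, A.R., 1996. A nonlinear small gain theorem for the analysis of control systems with saturation. *IEEE Trans. Automat. Control* 41.
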